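# Undecidability in Iterative Proportional Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative proportional fitting (IPF) looks for a joint distribution with prescribed marginals by rescaling a table to match each of them in turn. When no such distribution exists, its long-run behavior is completely understood for two marginals, and a corresponding description for three has remained open. We show that no effective description exists. First, we prove that IPF on a three-way table of fixed size can run any program, even with a uniform start and locally consistent pairwise marginals. Second, we prove that it is undecidable whether the iterates approach a limit cycle, and that no always-terminating algorithm approximates the limit whenever it exists. Third, we prove a dichotomy for graphs of pairwise constraints: on a forest IPF always converges, and on every other graph convergence is undecidable for some fitting order. Lastly, we prove undecidability for three-marginal Sinkhorn scaling and for ordered-subsets EM.

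## 1 Introduction

### 1.1 Motivation for Proportional Fitting

IPF (Deming & Stephan, 1940) is a standard method for fitting log-linear and undirected graphical models. The same iteration appears as Sinkhorn scaling in entropic optimal transport (Benamou et al., 2015). It is also a special case of two methods in tomography, MART (Gordon et al., 1970) and ordered-subsets EM (Hudson & Larkin, 1994).

Csiszár (1975) proved that IPF on a finite table converges whenever some distribution, supported within the support of the starting table, satisfies all the constraints. Marginals that come from different samples, or that have been perturbed by noise, need not admit such a distribution. This can happen even when they agree wherever they overlap (Vorob'ev, 1962). We would like to read off from the marginals what IPF will do in that case.

### 1.2 Inconsistency with Two Marginals

For row and column sums, the answer is known. The even and odd iterates always converge (Gietl & Reffel, 2013). The block structure of the two limits can be found by a finite algorithm (Aas, 2014; Brossard & Leuridan, 2016), and the limits solve explicit convex problems (Baradat & Ventre, 2022).

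Euclidean geometry suggests that part of this picture might extend. Cyclic projections onto any number of compact convex sets approach a limit cycle (Gubin et al., 1967), although for three or more sets no single functional characterizes the cycles (Baillon et al., 2012).

### 1.3 Inconsistency with Three Marginals

Much less is known about IPF with three constraints. Asci & Piccioni (2003) determined its behavior for a one-parameter family of $2\times2\times2$ problems, where they found an attracting limit cycle. Cycling has been reported in probabilistic knowledge integration (Vomlel, 2004), and Byrne (2014) lists the existence and nature of limit cycles for MART as open questions.

A counterexample to convergence would still leave room for a criterion that separates the good instances from the bad, and for a method that finds the limit in the good ones. We rule out both. Together with the results of Section 1.2, this places the boundary of decidability exactly between two and three marginals.

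The last stage of our proof adapts ideas from hybrid systems. Flows with piecewise constant velocity can simulate machines (Asarin et al., 1995), counters can be stored in exponents (Henzinger et al., 1998), and stability of random walks in an orthant is undecidable (Gamarnik, 2002). In learning theory, hardness results of a related kind are known for online gradient descent (Chatziafratis et al., 2019) and replicator dynamics (Andrade et al., 2023). Our task is to obtain *exact* prescribed velocities from three rescaling steps, with no step size to tune, and to tolerate the errors made at every change of velocity.

## 2 Results

Let $X_1,X_2,X_3$ take values in finite alphabets, with indices read modulo 3. An *instance* consists of rational target distributions $p_i(x_i,x_{i+1})$, $i=1,2,3$. We require them to be *locally consistent*: $p_{i-1}$ and $p_i$ give $X_i$ the same marginal. Starting from the uniform table $q_0$, IPF computes

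$$
q_t(x_1,x_2,x_3)=q_{t-1}(x_1,x_2,x_3)\,\frac{p_t(x_t,x_{t+1})}{q_{t-1}(x_t,x_{t+1})},\qquad \tfrac00=0 .
$$

We also require that every pair with positive target extends to a triple whose three pairs have positive targets. This makes every step well defined.

We write $Q_n=q_{3n}$ for the table after $n$ sweeps. The instance *has a limit cycle* if each of the sequences $q_{3n}$, $q_{3n+1}$ and $q_{3n+2}$ converges.

A *counter machine* is a finite program that increments, decrements and tests for zero finitely many nonnegative integers, and that may halt by accepting or rejecting. Its input is the initial value of its first counter. Counter machines compute all partial recursive functions (Minsky, 1967).

**Theorem 1.** *For every counter machine there are three finite alphabets, an event $E$, and an algorithm that maps each input $\xi\in\mathbb N$ to an instance on these alphabets, such that:*

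1. *If the machine accepts $\xi$, the instance has a limit cycle and $\lim Q_n(E)>0.99$.*
2. *If the machine rejects $\xi$, the instance has a limit cycle and $\lim Q_n(E)<0.01$.*
3. *If the machine runs forever, then $\limsup Q_n(E)>0.99$ and $\liminf Q_n(E)<0.01$, and the averages $(Q_1+\dots+Q_n)/n$ do not converge.*

We outline the argument here and give the complete proof in Appendix A.

*Proof Sketch.* A table entry that is alone in a marginal cell is reset once per sweep. It can therefore carry a number from its second cell to its third without carrying anything back. We use such entries as wires, and connect them into arithmetic circuits (Lemmas 1 and 2).

Memory is held by pairs of entries that are never reset. The log-odds of $m$ such pairs form a point of $\mathbb R^m$. A circuit reads which orthant the point is in and sets its velocity. The circuit is only approximate, but its steady-state outputs are rational and depend linearly on certain targets. Solving a linear system therefore makes the steady-state velocity in every orthant exactly what we prescribe (Lemma 3). Extra symbols make the targets locally consistent and load the input (Lemma 4).

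The point then follows a straight line through each orthant, with an error that is bounded independently of the length of the line (Lemma 5). We store a counter value $c$ as a ratio $4^c$ between two coordinates, and double all these coordinates at every step of the machine. The relative errors are summable, so the simulation stays correct forever. If the machine halts, the point escapes to infinity within one orthant and the table settles. Otherwise it keeps changing orthants. ∎

**Theorem 2.** *There are three fixed finite alphabets on which each of the following properties of an instance is undecidable: having a limit cycle; $Q_n$ approaching a periodic sequence; and convergence of the averages of $Q_n$.*

*Moreover, no algorithm halts on every instance and, whenever there is a limit cycle, returns a distribution within total variation distance $0.49$ of $\lim Q_n$. In particular, no total computable function of the instance bounds the number of sweeps after which $Q_n$ stays this close to its limit.*

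*Proof.* There are two disjoint recursively enumerable sets that no decidable set separates (Kleene, 1952). Apply Theorem 1 to a machine that accepts the first, rejects the second, and otherwise runs forever. Its halting set is undecidable, since deciding it would allow us to separate the two sets. All three properties hold in cases 1 and 2 and fail in case 3.

An approximation algorithm would separate the two sets, by comparing the probability that its output gives to $E$ with $1/2$. A computable bound on the number of sweeps would provide such an algorithm. ∎

IPF is defined in the same way for targets on the edges of any graph of variables, fitted in a fixed cyclic order.

**Theorem 3.** *Let $G$ be a finite simple graph, and consider IPF from the uniform table with locally consistent rational targets on the edges of $G$. If $G$ is a forest, IPF always converges. Otherwise, there are fixed finite alphabets and a fixed order of the edges for which convergence of the sweeps is undecidable.*

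*Proof.* On a forest, choose a root in each tree and multiply the root marginals by the conditionals of children given parents. This distribution satisfies every constraint, so Csiszár's theorem applies.

Otherwise, let $Y_1,\dots,Y_r$ be a shortest cycle, which has no chord. Give all other variables a single value. Given an instance from Theorem 2, let $Y_{r-1}=X_2$ and $Y_r=X_3$. Make $Y_1,\dots,Y_{r-2}$ copies of $X_1$, by placing the marginal of $X_1$ on the diagonal of each edge between them.

Fit the cycle in order, beginning with $Y_1Y_2$. An edge with exactly one end on the cycle prescribes only the marginal of that end, and we fit it just after a cycle edge containing that end. By local consistency, this step changes nothing. Edges disjoint from the cycle also change nothing.

In the first sweep, the diagonal steps identify the copies, and the step on $Y_{r-2}Y_{r-1}$ then produces $q_1$. In later sweeps, the diagonal steps follow the fit of $p_3$, so they change nothing. The sweeps therefore reproduce $Q_n$. ∎

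**Theorem 4.** *There are three fixed positive rational probability vectors such that, given a nonnegative rational three-way tensor, it is undecidable whether the sweeps of Sinkhorn scaling to these marginals converge. There are also a fixed $0/1$ matrix and fixed positive rational data such that, given a positive rational starting vector, convergence of the sweeps is undecidable for MART and for EM with three ordered subsets.*

*Proof.* Use the network of Appendix A with $H=1$. Omit the padding of Lemma 4, and start directly from the table $q_3$ that the padding would produce. The targets no longer depend on $\xi$, the starting table is computable, and the proof of Theorem 1 shows that the sweeps converge exactly when the machine halts.

Index each positive entry by the three marginal cells that contain it. This gives a tensor on which IPF is Sinkhorn scaling. Normalizing the three targets only rescales the iterates.

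Now let $A$ be the incidence matrix of marginal cells against positive entries, and let $y$ list the targets. The rows of $A$ form three blocks, and each column has a single 1 in each block. On a block, both MART and ordered-subsets EM multiply $x_j$ by $y_i/(Ax)_i$, where $i$ is the row with $A_{ij}=1$. This is again the IPF step. ∎

## 3 Future Work

Our tables have a fixed but very large size. The pairwise targets contain zeros, and some of their entries are tuned exactly. We have not determined whether undecidability persists for strictly positive pairwise targets, for small alphabets, or after a random perturbation. It would also be interesting to extend Theorem 3 to every fitting order and to marginals on more than two variables.

## 4 Conclusion

With two inconsistent marginals, the outcome of proportional fitting can be found without running it. With three, predicting the outcome is at least as hard as the halting problem. This remains so if we enforce local consistency, average the iterates, or ask for only a coarse approximation. Every decidable sufficient condition for a limit cycle must therefore miss some instances that have one.

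## A Proof of Theorem 1

We build the instance through five lemmas, and then program it.

Multiplying a target table by a constant only rescales the iterates, so we work with unnormalized targets. We represent them by a tripartite graph. The vertices of *class* $i$ are the values of $X_i$. An edge of *type* $i$ is a pair $(x_i,x_{i+1})$ with positive target, and it is fitted at the steps $t\equiv i \pmod 3$.

From step 3 on, the table is supported on the triangles of this graph. Fitting an edge rescales the triangles that contain it so that their masses sum to its target. An edge is *private* if it lies in exactly one triangle, in which case fitting it resets that triangle's mass. *Round* $n$ consists of steps $3n$, $3n+1$ and $3n+2$.

**Loads.** A *load* $c$ on an edge is a new vertex joined to both its ends by edges with target $c$. The new triangle brings mass $c$ to every fit of the original edge after step 3.

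**Strips.** A *strip of length* $L\ge4$ leads from an edge $s_0s_1$ of type $i$ to an edge $s_Ls_{L+1}$ of type $i+L$. Here $s_k$ has class $i+k$, and $s_2,\dots,s_{L-1}$ are new vertices. We add the *inner* edges $s_ks_{k+1}$ for $0<k<L$ and the *outer* edges $s_ks_{k+2}$ for $0\le k<L$. The triangle $s_ks_{k+1}s_{k+2}$ has *tail* $s_ks_{k+1}$ and *head* $s_{k+1}s_{k+2}$. It *delivers* the mass that it has just before its head is fitted.

A *network* is a disjoint union of graphs, called gadgets, together with strips that each join two different gadgets.

**Lemma 1.** *Every triangle of a network belongs to a gadget or is one of the listed triangles of a strip. Suppose a strip triangle has outer target $a$, and its tail has target $p$. If the other triangles on its tail have total mass $x$ just before the tail is fitted at a step $t\ge4$, then it delivers $pa/(a+x)$ at step $t+1$. The rescaling it then undergoes at its head has no effect on later steps.*

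*Proof.* Since $L\ge4$, every added edge has a new endpoint. Hence no edge joins two gadgets, and a triangle without new vertices lies in a gadget. A triangle containing a new vertex of a strip lies within $s_0,\dots,s_{L+1}$, and the only edges among these vertices are those of the strip and its two end edges. This proves the first claim, and shows that outer edges are private.

The outer edge, tail and head of a strip triangle are fitted in that cyclic order. The triangle is thus reset to $a$, rescaled by $p/(a+x)$, rescaled at its head, and reset again. ∎

We use the following gadgets. The parameters are an integer $m$, a large integer $b$, and a rational $0<\varepsilon\le1/4$. Unless stated otherwise, outer edges have target $\varepsilon$ and inner edges have target $1/\varepsilon$.

**Integrators.** For each $i\le m$, take two triangles $A_i,A_i'$ that share their edge of type 3. All five edges have target 1. The edges of $A_i'$ of types 1 and 2 carry loads $b$ and $1$, respectively. The edges of $A_i$ of types 1 and 2 are its *sensor* and its *actuator*. For $n\ge1$ and $\tau\in\{0,1\}^m$, put

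$$
\sigma_i(n)=q_{3n}(A_i),\qquad \ell_i(n)=\log_2\frac{\sigma_i(n)}{1-\sigma_i(n)},\qquad d_\tau(n)=2^{-n}+\sum_{k=1}^n2^{k-n}\|\sigma(k)-\tau\|_1 .
$$

**Display.** Take a hexagon whose vertices have classes $1,2,3,1,2,3$. Each of its edges has target $H>0$ and carries a load $1$. Its two edges of type 3 are the *display edges*.

**Circuits.** Consider a layered circuit with $m$ inputs in layer 0 and outputs in the last layer. Each later gate is a positive rational constant, a sum of one or more gates of the previous layer, or a quotient of two such gates. Give each input and gate a *hub*, which is a new edge of type 3 with target $1/\varepsilon$, and connect the hubs as follows.

- Input $i$ receives a strip of length 5 from sensor $i$. The first outer target is $b$.
- A constant $c$ has a load $c$ on its hub.
- A sum receives a strip of length 12 from the hub of each argument.
- A quotient has a further gadget, a *quotient triangle*. Its edges $u,v,w$ have types $3,1,2$ and targets $1/\varepsilon,1/\varepsilon,\varepsilon^2$. A strip of length 6 leads from the denominator's hub to $u$, and one of length 7 from the numerator's hub to $v$. A strip of length 4, with outer targets $\varepsilon^3,\varepsilon^6,\varepsilon,\varepsilon$, leads from $w$ to the gate's hub.
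- Each output sends an *output strip* to its destination. This is either an actuator (length 8) or a display edge (length 6).

A *run* is a sequence of IPF iterates $q_3,q_4,\dots$ on this network, with any value of $H$. We require that $q_3$ is positive exactly on the triangles, matches the targets of type 3, and gives each quotient triangle mass at least $1/2$. The constants below never depend on the run or on $H$.

**Lemma 2.** *Fix $b$ and $\delta>0$. Let $G_1,\dots,G_J$ be positive continuous functions on $[0,1]^m$, each with a destination. There are a network as above, constants $C$ and $D<n_0$, and positive rationals $y_j^\tau$, such that the mass $y_j(n)$ delivered by output strip $j$ in round $n\ge n_0$ of any run satisfies*

$$
|y_j(n)-G_j(\sigma(n-D))|\le\delta,\qquad |y_j^\tau-G_j(\tau)|\le\delta,\qquad |y_j(n)-y_j^\tau|\le C\,d_\tau(n)\tag{1}
$$

*for all $\tau\in\{0,1\}^m$. If $\sigma(n)$ converges to some such $\tau$, the run has a limit cycle.*

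*If the last inner target of each output strip $j$ is multiplied by a weight $w_j>0$, the same conclusions hold, with that strip delivering $w_jy_j(n)$.*

*Proof.* **Choice of circuit.** The first triangle leaving sensor $i$ delivers $z_i=b/(b+\sigma_i(n))$. The quantity $\theta_i=z_i/(1+z_i)$ is a continuous, strictly monotone function of $\sigma_i$. Write $G_j$ as a function of $\theta$, and extend it to a positive continuous function on $[0,1]^m$.

Its Bernstein polynomials converge uniformly to it. They have positive coefficients in the variables $\theta_i$ and $1-\theta_i=1/(1+z_i)$, and we may round these coefficients to positive rationals. Products are available as $x/(1/y)$, and one-term sums allow us to equalize depths. So some layered circuit computes every $G_j$ from $z$ to within $\delta/2$. Fix this circuit, and let $L$ be its depth.

**Exact equations.** By Lemma 1, a hub or inner edge with the default targets, which receives total mass $x$ and is the tail of $r$ triangles, makes each of them deliver

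$$
\frac1{x+r\varepsilon}.\tag{2}
$$

Now consider a quotient triangle. Let $x,x'$ be the masses delivered to $u,v$ in round $n$. Both are at most $1/\varepsilon$, which is the target of the preceding tail. Let $\varepsilon^2/h(n)$ be the triangle's mass after $w$ is fitted, and $1/\psi$ its mass just before.

Fitting an edge with target $p$, on which the other triangles have total mass $x$, sends the reciprocal mass $\varphi$ to $(1+x\varphi)/p$. Applying this three times gives, for $n\ge2$,

$$
\psi=\varepsilon+\varepsilon^2x'+xx'h(n-1),\qquad h(n)=1+\varepsilon^3\psi.\tag{3}
$$

In round 1, the definition of a run gives $\psi\le\varepsilon(1+2x')\le3$. In later rounds, $h(n)\le1+2\varepsilon^4+\varepsilon h(n-1)$. Hence $1\le h(n)\le1+2\varepsilon$ for all $n$. By Lemma 1, the first two triangles leaving $w$ deliver

$$
\frac{\varepsilon^5\psi}{h(n)}\qquad\text{and}\qquad\frac1{\psi/h(n)+\varepsilon}.\tag{4}
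$$

**Approximation.** For arguments in a compact subset of $(0,\infty)$, expression (2) is $1/x+O(\varepsilon)$, and the second expression in (4) is $1/(xx')+O(\varepsilon)$. Input, sum and output strips apply (2) an even number of times. In a quotient, $x$ approximates the denominator and $x'$ approximates the reciprocal of the numerator, and two applications of (2) follow (4).

Every gate takes 12 steps, and the exact gate values lie in a compact subset of $(0,\infty)$. By induction on the layers, each hub therefore receives the value of its gate up to $O(\varepsilon)$. The total delay to the destinations is $D=4L+4$ rounds. Fixing $\varepsilon$ small enough gives the first inequality in (1).

**Steady states.** Call a sequence $y(n)$ *regular* if, from some fixed round on, it lies in a fixed compact subset of $(0,\infty)$ and satisfies $|y(n)-y^\tau|=O(d_\tau(n))$ for fixed positive rationals $y^\tau$. Positive rational constants and the sequences $z_i$ are regular. Sums, products and quotients preserve regularity. So do delays, because $d_\tau(n-1)\le2d_\tau(n)$.

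It remains to treat (3). If $x,x'$ are regular, then $h(n)=\alpha(n)+\beta(n)h(n-1)$ with regular coefficients $\alpha=1+\varepsilon^4+\varepsilon^5x'$ and $\beta=\varepsilon^3xx'$. The steady values of $x,x'$ are also of the form (2), so $\beta(n)$ and $\beta^\tau$ are both at most $\varepsilon$. With $h^\tau=\alpha^\tau/(1-\beta^\tau)$, we get

$$
|h(n)-h^\tau|\le\tfrac14|h(n-1)-h^\tau|+O(d_\tau(n)).
$$

Since $h$ is bounded, $d_\tau(n)\ge2^{-n}$ and $d_\tau(n-1)\le2d_\tau(n)$, induction on $n$ shows that $h$ is regular. By induction on the layers, every delivered mass is regular, which gives the third inequality in (1).

The steady values satisfy (2)–(4), with $1\le h^\tau\le1+2\varepsilon$. The approximation argument thus applies to them too, and gives the second inequality.

If $\sigma(n)\to\tau$, then $d_\tau(n)\to0$. All delivered masses and all $h(n)$ then converge to positive limits, so $q_{3n}$ converges. Its limit is positive on all triangles other than the $A_i$ and $A_i'$, and every edge of type 1 or 2 lies in such a triangle. The next two steps are therefore continuous at the limit, and the run has a limit cycle.

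Finally, the estimates used nothing about how $\sigma(n)$ evolves. By Lemma 1, a weight $w_j$ multiplies the last delivery of its strip and leaves the other circuit equations unchanged. ∎

We say that $\ell\in\mathbb R^m$ has *pattern* $\tau$ if $\ell_k>0$ when $\tau_k=1$ and $\ell_k<0$ when $\tau_k=0$.

**Lemma 3.** *Let $V:\{0,1\}^m\to\mathbb Z^m$, and let $G$ be positive and continuous on $[0,1]^m$. There are a network as in Lemma 2 and constants $C,D,n_0,\Lambda$ such that every run has the following properties.*

1. *For all $n\ge1$ and all $\tau$, we have $\|\ell(n+1)-\ell(n)-V(\tau)\|_\infty\le C\,d_\tau(n)$.*
2. *Let $\tau,\tau'$ differ only in coordinate $j$, with $V_j(\tau)V_j(\tau')>0$. Suppose $n\ge n_0$ and $(2\tau_k-1)\ell_k(n-D)\ge\Lambda$ for all $k\ne j$. Then $\ell_j(n+1)-\ell_j(n)$ has the sign of $V_j(\tau)$ and modulus at least $1/2$.*
3. *Each display edge receives one strip, whose delivery in round $n\ge n_0$ is within $10^{-3}$ of $G(\sigma(n-D))$.*

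*Proof.* Let $x=x_i(n)$ be the total mass delivered to actuator $i$ in round $n$, and write $\sigma=\sigma_i(n)$. After step $3n+2$, the masses of $A_i$ and $A_i'$ are

$$
\frac{\sigma}{\sigma+x(b+\sigma)}\qquad\text{and}\qquad\frac{1-\sigma}{b+2-2\sigma}.
$$

The next step preserves their ratio. Therefore

$$
\ell_i(n+1)-\ell_i(n)=\rho(\sigma,x),\qquad \rho(\sigma,x)=\log_2\frac{b+2-2\sigma}{\sigma+x(b+\sigma)}.\tag{5}
$$

Let the integer $B\ge1$ bound the absolute values of the entries of $V$. Choose $b$ so large that $|\rho(\sigma,x)+\log_2x|\le1/8$ for all $\sigma\in[0,1]$ and $x\in[2^{-B-1},2^{B+1}]$. The equation $\rho(\tau_i,x)=V_i(\tau)$ then has a solution $x_i^\tau$ with $|\log_2x_i^\tau+V_i(\tau)|\le1/8$. By (5), this solution is rational.

Let $\chi_\tau(\sigma)=\prod_k\sigma_k^{\tau_k}(1-\sigma_k)^{1-\tau_k}$. Apply Lemma 2 with $\delta\le10^{-3}$. Send $G$ to both display edges, and for every $i$ and $\tau$ send an output $y_{i,\tau}$ approximating $\chi_\tau+\delta$ to actuator $i$.

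For each $i$, the rational matrix $(y_{i,\tau}^{\tau'})_{\tau',\tau}$ is entrywise within $2\delta$ of the identity. For small $\delta$, the system

$$
\sum_\tau w_{i,\tau}\,y_{i,\tau}^{\tau'}=x_i^{\tau'}\qquad(\tau'\in\{0,1\}^m)
$$

thus has a positive rational solution $w_{i,\tau}=x_i^\tau+O(\delta)$. Use these numbers as weights. By (1), for $n\ge n_0$,

$$
|x_i(n)-x_i^\tau|=O(d_\tau(n)),\qquad x_i(n)=\sum_\tau x_i^\tau\chi_\tau(\sigma(n-D))+O(\delta).\tag{6}
$$

The constant in $O(\delta)$ depends only on $m$ and $B$.

In every round $n\ge1$, a strip into an actuator delivers $w_{i,\tau}/(z+\varepsilon)$ for some $0<z\le1/\varepsilon$. So $x_i(n)$ stays in a fixed compact subset of $(0,\infty)$, where $\rho$ is Lipschitz. Property 1 follows for $n\ge n_0$ from (5), (6) and $\|\sigma(n)-\tau\|_1\le d_\tau(n)$. It follows for smaller $n$ by increasing $C$, since $d_\tau(n)\ge2^{-n}$.

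For property 2, suppose both velocities are positive, so that $x_j^\tau,x_j^{\tau'}\le2^{-7/8}$. The functions $\chi$ are nonnegative and sum to 1, and $\chi_\tau+\chi_{\tau'}\ge1-m2^{-\Lambda}$ at $\sigma(n-D)$. For small $\delta$ and large $\Lambda$, (6) gives $x_j(n)\le2^{-3/4}$. Since $\rho$ decreases in $x$, the increment is at least $3/4-1/8$. Negative velocities are handled in the same way. Property 3 is part of (1). ∎

**Lemma 4.** *Fix the network of Lemma 3. Given $\ell^0\in\mathbb Z^m$ and a rational $H>0$, we can compute an instance, on fixed alphabets, whose iterates from the uniform table restrict to a run with $\ell(1)=\ell^0$, up to normalization. The remaining entries are eventually periodic with period three. We can also compute an $H$ for which the display edges carry at least $0.999$ of the mass of $p_3$.*

*Proof.* For now, count the targets of the six hexagon edges as zero. Add an isolated triangle, with targets chosen so that the three types have the same total $S$. For a vertex $s$ of class $i$, let $\deg^-(s)$ and $\deg^+(s)$ be the total targets of its edges of types $i-1$ and $i$. Choose an integer $N$ larger than all these numbers.

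Set $\mu(s)=N$, with two exceptions for each integrator $i$. At the class 2 vertex of $A_i$, set $\mu=N2^{\max(-\ell_i^0,0)}$. At that of $A_i'$, set $\mu=N2^{\max(\ell_i^0,0)}$.

For each class $i$, add *padding* vertices $\alpha_i$ and $\beta_i$ of classes $i-1$ and $i+1$. With $s$ ranging over the non-padding vertices of class $i$, add edges with targets

$$
p(\alpha_is)=\mu(s)-\deg^-(s),\qquad p(s\beta_i)=\mu(s)-\deg^+(s),\qquad p(\beta_i\alpha_i)=\sum_s\mu(s)-S .
$$

Both marginals at $s$ now equal $\mu(s)$, and both marginals at $\alpha_i$ and at $\beta_i$ equal $\sum_s\mu(s)-S$. Restoring the hexagon adds $H$ to both marginals at each of its vertices. The targets are therefore locally consistent, and a large $H$ gives the last claim.

The only triangles created by the padding are the $\alpha_is\beta_i$. They share no edge with the network, and each has two private edges. Like the isolated triangle, they are eventually periodic with period three. Every edge lies in a triangle, so normalizing gives an instance.

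From the uniform table, the first two steps give

$$
q_2(x_1,x_2,x_3)=\frac{p_1(x_1,x_2)\,p_2(x_2,x_3)}{p_1(x_2)},
$$

where $p_1(x_2)=\mu(x_2)$ at network vertices outside the hexagon. Step 3 divides each target of type 3 among its triangles in proportion to $q_2$. The resulting ratio of $A_i$ to $A_i'$ is $2^{\ell_i^0}$.

A quotient triangle has $q_2=\varepsilon/N$, and the other triangle on its edge $u$ has $q_2=1/N$. Its mass after step 3 is thus $1/(1+\varepsilon)\ge1/2$, as a run requires. ∎

**Lemma 5.** *For the network of Lemma 3 there are constants $K\le K_1$ with the following property. Suppose that $\ell(a)$ has pattern $\tau$, and all its coordinates have modulus at least $K$. Put*

$$
z_k(n)=(2\tau_k-1)\ell_k(n),\qquad v_k=(2\tau_k-1)V_k(\tau),\qquad \bar z(t)=z(a)+tv .
$$

1. *If every $v_k$ is positive, then $\sigma(n)\to\tau$.*
2. *Suppose $\bar z_j(t^*)=0$ for some $t^*\ge K_1$. For $k\ne j$, suppose $\bar z_k(t^*)\ge K_1$, and also $\bar z_k(t^*)\ge K_1+\log_2(1+t^*)$ if $v_k=0$. Let $\tau'$ be $\tau$ with coordinate $j$ flipped, and suppose $V_j(\tau)V_j(\tau')>0$. Then there is a round $a'$ at which $\ell$ has pattern $\tau'$ and all moduli are at least $K$, with*

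$$
|a'-a-t^*|\le K_1,\qquad \|z(a')-\bar z(t^*)\|_\infty\le K_1,\qquad\sum_{n=a}^{a'}\|\sigma(n)-\tau\|_1\le K_1 .
$$

*Proof.* Since $d_\tau\le1+2m$, property 1 of Lemma 3 bounds every increment of $\ell$ by a constant $C_1$. Summing the same property over $t$ rounds gives

$$
\|z(a+t)-\bar z(t)\|_\infty\le C\Big(1+2m+2\sum_{n=a}^{a+t-1}\|\sigma(n)-\tau\|_1\Big).\tag{7}
$$

We also have $|\sigma_k(n)-\tau_k|\le2^{-z_k(n)}$. Choose an integer $K$ with $K/2\ge C(3+2m)$ and $2m2^{-K/2}\le1$.

**Inside the orthant.** In case 1, let $t_0=\infty$. In case 2, let $t_0$ be the last integer with $\bar z_j(t_0)\ge K$. By linearity, all coordinates of $\bar z$ are at least $K$ on $[0,t_0]$. For each $k$,

$$
\sum_{t=0}^{t_0}2^{-\bar z_k(t)}\le2\cdot2^{-K}.
$$

This is a geometric sum when the integer $v_k$ is nonzero, and it follows from the logarithmic hypothesis when $v_k=0$.

If the left side of (7) is at most $K/2$ at all earlier times, the sum on its right side is therefore at most $2m2^{-K/2}\le1$. Then (7) is again at most $K/2$. By induction, $\|z(a+t)-\bar z(t)\|_\infty\le K/2$ for all $t\le t_0$, and $\sum_{n=a}^{a+t_0}\|\sigma(n)-\tau\|_1\le1$. This proves case 1.

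**Crossing the boundary.** In case 2, we have $0\le t^*-t_0\le K+B$ and $z_j(a+t_0)\le2K+B$. Set

$$
K'=6K+2B,\qquad K''=K/2+B(K+B)+C_1(D+K'),
$$

$$
K_1=K''+\Lambda+n_0+D+(m+1)K' .
$$

For $n$ within $D+K'$ of $a+t_0$, we have $\|z(n)-\bar z(t^*)\|_\infty\le K''$. All coordinates other than $j$ are thus at least $\max(\Lambda,K)$ during these rounds. Since $t_0\ge n_0$, property 2 of Lemma 3 applies in each of the $K'$ rounds starting at $a+t_0$.

At $a'=a+t_0+K'$ we obtain $z_j(a')\le2K+B-K'/2=-K$. The three displayed quantities are at most $K'$, $K''$ and $1+mK'$, respectively. ∎

With the lemmas in hand, we return to the main statement.

**Theorem 1.** *For every counter machine there are three finite alphabets, an event $E$, and an algorithm that maps each input $\xi\in\mathbb N$ to an instance on these alphabets, such that:*

1. *If the machine accepts $\xi$, the instance has a limit cycle and $\lim Q_n(E)>0.99$.*
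2. *If the machine rejects $\xi$, the instance has a limit cycle and $\lim Q_n(E)<0.01$.*
3. *If the machine runs forever, then $\limsup Q_n(E)>0.99$ and $\liminf Q_n(E)<0.01$, and the averages $(Q_1+\dots+Q_n)/n$ do not converge.*

*Proof.* **A program on real registers.** Let the counters be $c_1,\dots,c_k$. We may assume that a counter is decremented only when it is positive. We use positive registers $R_0,\dots,R_k$, with $R_j/R_0=4^{c_j}$.

A non-halting instruction $s$ has two nonnegative integer vectors $f$ and $g$. It finds the index $i$ attaining $t=\min\{R_i/f_i:f_i>0\}$, replaces $R$ by $R-tf+tg$, and passes to an instruction $s'$ determined by $s$ and $i$. With $e_j$ denoting unit vectors, we need two kinds.

- Taking $f=e_j$ and $g=\lambda e_j$, with $\lambda\in\{2,4\}$, multiplies $R_j$ by $\lambda$.
- Taking $f=g=e_0+2e_j$ leaves the registers unchanged. It selects $i=j$ when $c_j=0$ and $i=0$ when $c_j\ge1$.

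Replace each non-halting instruction of the counter machine by a *block*. The block first doubles every register. It then multiplies $R_j$ by 4 to increment $c_j$, multiplies every other register by 4 to decrement it, or performs the test. Blocks have between 3 and $2k+2$ instructions, so the control-flow graph has no cycle of length 1 or 2.

Let $M=M_0(\xi+1)$, for a large integer $M_0$ chosen below. Start with $R_1=4^\xi M$ and all other registers equal to $M$. Write $\bar R$ for the registers in this exact computation. Throughout the $r$-th block executed, counting from $r=0$, they are all at least $U=2^rM$.

**The velocities.** The coordinates of $\ell$ are a timer $T$, a flag $P_s$ for each instruction (including accept and reject), and $Z_0,\dots,Z_k$. Between instructions, $Z=-R$. We name a pattern by its set of positive coordinates. For each non-halting $s$, and each $i$ with $f_i>0$ and successor $s'$, define $V$ as follows.

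| Phase | Positive coordinates | Velocity of $T$ | Velocity of $Z$ | Flag moving toward 0 | Next to change sign |
|---|---|---|---|---|---|
| 1 | $P_s$ | $+1$ | $0$ | none | $T$ |
| 2 | $P_s,T$ | $+1$ | $f$ | none | $Z_i$ |
| 3 | $P_s,T,Z_i$ | $0$ | $e_i$ | $P_{s'}$ | $P_{s'}$ |
| 4 | $P_s,P_{s'},T,Z_i$ | $0$ | $-e_i$ | none | $Z_i$ |
| 5 | $P_s,P_{s'},T$ | $-1$ | $-g$ | none | $T$ |
| 6 | $P_s,P_{s'}$ | $-1$ | $0$ | $P_s$ | $P_s$ |

Every flag moves at unit speed, away from zero unless the table says otherwise. For a halting instruction $s$, all coordinates move away from zero at unit speed in the pattern $\{P_s\}$. Set $V=0$ on the remaining patterns.

Since there are no cycles of length 1 or 2, the positive flags determine $s$, and $V$ is well defined. In each row, the coordinate that changes sign has a velocity of the same strict sign in the next pattern, as Lemma 5 requires.

Apply Lemma 3 to $V$ and to

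$$
G(\sigma)=10^{-3}+10^3\big(\sigma_T+\sigma_{P_{\rm accept}}\big).
$$

This network does not depend on $\xi$ or $M_0$. Then apply Lemma 4, with its large $H$, to the following initial point: $Z=-\bar R$, the flag of the first instruction equals $M$, and all other coordinates equal $-M$. The instance is computable from $\xi$, since the network and $M_0$ are fixed finite data. Let $E$ consist of the last triangles of the two strips that enter the display edges.

**Correctness.** Below, $O(\cdot)$ hides constants independent of $M$, $\xi$ and $r$. We claim that the run reaches the successive instructions $s$ of the exact computation, each time in a state with

$$
\text{pattern }\{P_s\},\qquad \min_j|\ell_j|\ge K,\qquad |T|\ge M/4,\qquad \max_j|\ln(R_j/\bar R_j)|\le\tfrac1{10},\tag{8}
$$

where $R=-Z$. This holds initially. Assume it holds at a non-halting instruction in block $r$. We apply Lemma 5 to the six phases in turn. Let $t_1,\dots,t_6$ be the successive values of $t^*$, each computed from the actual start of its phase. Each application introduces an error $O(1)$.

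First, $t_1=|T|\ge M/4$. Next, $t_2=\min_iR_i/f_i+O(1)\ge0.4U$. In a test, (8) gives $R_j/R_0\le1.25$ if $c_j=0$, and $R_j/R_0\ge3.2$ otherwise. So the correct register reaches zero first, and the other keeps at least a third of its value.

The flag $P_{s'}$ moves away from zero during phase 2, and $P_s$ does so during phases 1 to 5. From the table,

$$
t_3\ge t_2-O(1),\qquad t_4=t_3+O(1),\qquad t_5=t_2+O(1),\qquad t_6=P_s^0+t_1+\dots+t_5+O(1),\tag{9}
$$

where $P_s^0>0$ is the value of $P_s$ at the start of the instruction. For large $M_0$, all six durations are at least $M/4\ge K_1$.

We check the remaining hypotheses of Lemma 5 in each phase. A coordinate that moves away from zero ends with $\bar z_k(t^*)\ge t^*\ge K_1$. A coordinate at rest, or the register that reaches zero second in a test, has modulus at least $U/4$.

Since $t^*\le\|\ell\|_\infty$ and speeds are at most 4, each phase multiplies $\|\ell\|_\infty$ by at most 6. There have been $O(r+1)$ phases so far, so

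$$
\log_2(1+t^*)\le2\xi+\log_2M+O(r+1)\le U/4-K_1 .
$$

The last inequality holds for all $\xi$ and $r$ once $M_0$ is large. Thus Lemma 5 applies to all six phases.

The run arrives at the pattern $\{P_{s'}\}$ with all moduli at least $K$, and with $|T|=t_6+O(1)\ge M/4$. Its registers are $R-t_2f+t_5g+O(1)$. Up to $O(1)$, each register has therefore been multiplied by the same constant as in the exact computation. Hence $\ln(R_j/\bar R_j)$ changes by $O(1/U)$. The total change over all instructions so far is at most

$$
\sum_{r\ge0}(2k+2)\,O\!\Big(\frac1{2^rM}\Big)=O(1/M),
$$

which is below $1/10$ for large $M_0$. This proves (8).

**If the machine halts.** By case 1 of Lemma 5, $\sigma(n)$ converges to the halting pattern. By Lemmas 2 and 4, the instance has a limit cycle.

A display edge whose strip delivers $y$ gives the fraction $y/(1+y)$ of its mass to $E$. By property 3 of Lemma 3, the limit of $y$ is at least $1000$ after acceptance and at most $0.002$ after rejection. The display edges carry at least $0.999$ of the mass of $Q_n$, so statements 1 and 2 follow.

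**If the machine runs forever.** Along the ends of phase 2, we have $T\to+\infty$. Along the ends of phase 6, both $T$ and $P_{\rm accept}$ tend to $-\infty$. Reading the display $D$ rounds later gives $\limsup Q_n(E)>0.99$ and $\liminf Q_n(E)<0.01$.

It remains to treat the averages. Let $t_6'$ be the duration of the previous instruction's phase 6. Then $t_1=t_6'+O(1)$ and $P_s^0\ge t_6'-O(1)$. By (9), $t_6\ge\frac32t_6'$, and the whole instruction lasts at most $3t_6$ rounds. Summing a geometric series, phase 6 ends by round $1+9t_6$. It therefore occupies a fraction of the elapsed time that is bounded away from zero.

If the averages of $Q_n$ converged, so would those of $\sigma(n)$. The averages of $\sigma(n)$ over the successive phases 6 would then converge to the same limit. By Lemma 5, each of these is within $O(1/t_6)$ of the pattern $\{P_s,P_{s'}\}$. Consecutive such patterns are distinct vertices of the cube, because the control-flow graph has no cycle of length 2. This contradiction proves statement 3. ∎
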